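# Linear Q\* with a Constant Gap and Few Actions: Polynomial Learning Is Possible Exactly When the Norm Is Bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear optimal action-value function and a constant suboptimality gap are two of the most natural assumptions in reinforcement learning. Online learning can be exponentially hard even under both. However, the known hard instance has exponentially many actions, and it has been open what happens when actions are few. We settle whether polynomial sample complexity is then possible, by breaking large decisions into single picks in a meta-MDP.

With $A$ actions, horizon $H$, gap $\Delta$ and parameter norm $B$, a hill-climbing algorithm finds an $\varepsilon$-optimal policy in $(2AH/\varepsilon)^{O(B^2/\Delta^2)}$ episodes, in any dimension. For constant $B$, this rules out the constant-gap lower bound anticipated by Weisz, Szepesvári and György. Conversely, no polynomial bound holds once $B$ may grow with the dimension $d$, however slowly. For $B\le\sqrt d$, learning requires $d^{\Omega(\log d/\log\log d)}$ episodes even with two actions, known transitions, total reward in $[0,1]$ and gap $1/216$.

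## 1 Introduction

Sequential decision problems in health care, robotics and resource allocation have too many states to visit, so a learner must generalize through features. The simplest hope is that the optimal action-value function $Q^*$ is linear in them. Suppose also that every suboptimal action is worse than the best one by a fixed gap. Then a learner with a simulator needs only polynomially many samples (Du et al., 2020).

However, many learners can only run episodes from the start. In that setting Wang, Wang and Kakade (2021) proved an exponential lower bound with a constant gap, using exponentially many actions. Weisz, Szepesvári and György (2022) obtained an exponential lower bound with polynomially many actions, but without a constant gap. They expected that the two properties could be combined in the online setting.

A constant gap is much more restrictive than an inverse-polynomial one. When values lie in $[0,1]$, it forces *every* policy to make only a constant number of mistakes in expectation. A hard instance therefore cannot ask the learner to spell out a long secret and charge it for each wrong letter.

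Our lower bound splits actions into single picks, a device that Zhang, Sun and Wang (2025) use for networked restless bandits. They build a large action one pick at a time and record the partial action in a meta-state. Each pick is discounted, and its marginal reward is magnified by the inverse discount, so that the sum telescopes to the original value. Our probability of ending the episode resembles their discount, and a similar magnification keeps the gap constant at every pick.

We first show that hill-climbing with one correction at a time learns in polynomial time when the parameter has bounded norm. We then define a weighted meta-MDP, prove that its optimal values are the ones we prescribe, and use it to obtain a superpolynomial lower bound for every unbounded norm.

## 2 Related Works

**Linear realizability.** Weisz, Amortila and Szepesvári (2021) gave the first exponential lower bound under linear $Q^*$. Weisz et al. (2022) reduced the number of actions to $\min(d^{1/4},H^{1/2})$ by spelling a secret over many steps. They also gave a polynomial planner for a fixed number of actions and deterministic transitions. From these works we take the plan of repeated rounds in which only a correct guess is rewarded.

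**Suboptimality gaps.** A gap yields polynomial bounds when combined with a simulator (Du et al., 2020), a low-variance condition (Du et al., 2019), hypercontractivity (Wang et al., 2021), or the ability to revisit states (Li et al., 2021). Our upper bound needs none of these. Replacing small values by small survival probabilities is an idea of Wang et al. (2021).

**Sequential action selection.** Splitting actions into single picks also appears in Majeed and Hutter (2021). Weisz et al. (2022) observe that the intermediate states need new features. We must supply those features and preserve the gap as well.

**Mistake bounds.** Our upper bound combines the perceptron bound (Novikoff, 1962) with guessing when an online learner errs (Ben-David et al., 2009). Amortila et al. (2022) obtain corrections from an expert instead. Evaluating many policies on shared random trajectories goes back to Kearns et al. (1999). Our lower bound uses standard polynomial fingerprints.

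## 3 Problem Setting

### 3.1 Online Learning

An MDP has finitely many states, $A$ actions and horizon $H$. A state records its time step, except for an absorbing state $\bot$ that gives no reward. The reward and next state are drawn jointly. Rewards are nonnegative and sum to at most $1$ along every trajectory.

Write $\mathrm{gap}(s,a)=V^*(s)-Q^*(s,a)$. Telescoping the Bellman equation gives, for every policy $\pi$,

$$V^*-V^\pi=\mathbb E^\pi\sum_{h=1}^H \mathrm{gap}(s_h,a_h),\tag{1}$$

where the values on the left are taken at the start. The learner runs episodes from the start and then outputs a policy. That policy is *$\varepsilon$-optimal* if (1) is at most $\varepsilon$.

### 3.2 Features and Gap

**Assumption 1.** There are known features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$, and an unknown $\theta^*$ with $\|\theta^*\|_2\le B$, such that $Q^*(s,a)=\langle\phi(s,a),\theta^*\rangle$ for all $s,a$.

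**Assumption 2.** For all $s,a$, either $\mathrm{gap}(s,a)=0$ or $\mathrm{gap}(s,a)\ge\Delta$.

Assumption 1 follows Weisz et al. (2022), with one parameter for all steps. Assumption 2 is the usual gap condition, which allows ties. We take $\Delta\le B$, and the learner knows both numbers.

## 4 Methodology

### 4.1 Hill-Climbing with One Correction at a Time

Let $\pi_w$ play $\arg\max_a\langle\phi(s,a),w\rangle$, with ties broken in a fixed order.

> **Algorithm 1: One hill-climbing trial**
>
> 1. Set $w\gets0$ and $K\gets\lfloor4B^2/\Delta^2\rfloor$.
> 2. Repeat $K+1$ times:
>    - Record $\pi_w$ and run it for one episode $(s_h,a_h)_{h\le H}$.
>    - Draw $(h,a)$ uniformly from $[H]\times[A]$.
>    - Set $w\gets w+\phi(s_h,a)-\phi(s_h,a_h)$.
> 3. Return the recorded policies.

**Theorem 1 (Upper Bound).** *Let $\varepsilon,\delta\in(0,1)$. Under Assumptions 1 and 2, an $\varepsilon$-optimal policy can be found with probability at least $1-\delta$ using either*

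*(a) $(2AH/\varepsilon)^{O(B^2/\Delta^2)}\log^2(2/\delta)$ episodes, with $O(AHd)$ arithmetic operations per episode, or*

*(b) $(2AH)^{O(B^2/\Delta^2)}\,(d+\log(1/\delta))/\varepsilon^2$ episodes.*

*Proof sketch (full proof in A.1).* By (1), a poor policy makes a mistake with noticeable probability. A random pick then sometimes names both that mistake and an optimal action. Such a pick is a perceptron update with margin $\Delta$, and at most $K$ of these can occur in a row. ∎

### 4.2 A Lower Bound through a Weighted Meta-MDP

**Theorem 2 (Lower Bound).** *Let $T,\ell\ge1$ be integers, let $A$ be a power of two, and suppose $q=A^\ell\ge2^{3T+12}$. There is a family of MDPs with $A$ actions and common states, transitions and features that satisfies Assumptions 1 and 2 with*

$$\Delta=\tfrac1{216},\qquad B\le\ell^2(2T)^{O(T)},\qquad d=B^2q^4,\qquad H=O(T^2\ell\log q).$$

*Every learner using at most $q^T/(8H)$ episodes has, on some member of the family, probability less than $1/2$ of returning a $\frac1{10}$-optimal policy.*

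*Proof sketch (full proof in A.3 and A.4).*

**Intuition.** The secret is a string $\xi$ of $T$ symbols, which the learner spells one digit at a time. The value is multiplied by a test of whether a short hash of the spelled prefix matches that of the secret. After a mistake the test usually fails, so later picks are exact ties. The environment refreshes the hash after each symbol, which prevents the learner from steering into a collision. Collisions still leave small error terms. Each error term is sent to a rarely visited branch, where it is magnified and realized exactly.

The following definition does the bookkeeping.

**Definition 1 (Weighted Meta-MDP).** A weighted meta-MDP is a finite directed graph of *positions*. Each position $\alpha$ has a weight $\sigma_\alpha>0$ and a function $f_\alpha$ of the secret, with $|f_\alpha|\le\sigma_\alpha$. Positions are of two kinds.

- A *choice position* has children $\alpha_1,\dots,\alpha_A$, possibly repeated, all of weight $\sigma_\alpha$. For every secret, $f_\alpha=\max_a f_{\alpha_a}$, and each difference $f_\alpha-f_{\alpha_a}$ is either zero or at least $\sigma_\alpha/108$.
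- A *chance position* has children $\alpha_i$, coefficients $m_i\ge0$, constants $\mu\in\mathbb R$ and $\beta\ge0$, and a string $b$, such that

$$f_\alpha(\xi)=\mu+\beta\,\mathbf 1\{\xi=b\}+\sum_i m_if_{\alpha_i}(\xi),\qquad |\mu|+\beta+\sum_i m_i\sigma_{\alpha_i}\le\sigma_\alpha.\tag{2}$$

For a secret $\xi$ and a horizon $H$, define an MDP $\mathcal M_\xi$ with states $(\alpha,h)$ and $\bot$. To *stop with payoff* $z\in[-1,1]$ means to receive reward $(1+z)/2$ and move to $\bot$. There are no other rewards. Put $f_{\alpha,a}=f_{\alpha_a}$ at a choice position and $f_{\alpha,a}=f_\alpha$ at a chance position.

- At a choice position with $h<H$, action $a$ leads to $(\alpha_a,h+1)$.
- At a chance position with $h<H$, every action leads to $(\alpha_i,h+1)$ with probability $m_i\sigma_{\alpha_i}/\sigma_\alpha$. With the remaining probability $\tau$, the episode stops with payoff $(\mu+\beta\mathbf 1\{\xi=b\})/(\tau\sigma_\alpha)$.
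- At $h=H$, action $a$ stops with payoff $f_{\alpha,a}(\xi)/\sigma_\alpha$.

By (2), $\tau\sigma_\alpha\ge|\mu|+\beta$. So all payoffs lie in $[-1,1]$, and $\tau=0$ forces $\mu=\beta=0$.

**Theorem 3 (Equivalence).** *In $\mathcal M_\xi$,*

$$Q^*((\alpha,h),a)=\tfrac12\bigl(1+f_{\alpha,a}(\xi)/\sigma_\alpha\bigr),\qquad V^*(\alpha,h)=\tfrac12\bigl(1+f_\alpha(\xi)/\sigma_\alpha\bigr).$$

*In particular, Assumption 2 holds with $\Delta=1/216$.*

*Proof.* The second formula follows from the first by maximizing over $a$. We prove the first by backward induction on $h$. It holds at $h=H$ by definition. At a choice position it holds because the children have the same weight. At a chance position, the Bellman equation gives

$$Q^*=\frac12+\frac{\mu+\beta\mathbf 1\{\xi=b\}}{2\sigma_\alpha}+\sum_i\frac{m_i\sigma_{\alpha_i}}{\sigma_\alpha}\cdot\frac{f_{\alpha_i}(\xi)}{2\sigma_{\alpha_i}}.$$

The weights of the children cancel, and (2) finishes the step. ∎

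It remains to build a meta-MDP whose functions $f_{\alpha,a}$ span a small space and whose episodes rarely reach step $H$. The learner then sees nothing that depends on $\xi$ until it guesses all of $\xi$. This completes the sketch of Theorem 2. ∎

## 5 Results & Discussion

### 5.1 When Learning Is Polynomial

**Corollary 4.** *Fix $0<\Delta\le1/216$ and a nondecreasing function $B(d)\ge1$. The MDPs satisfying Assumptions 1 and 2 with norm bound $B(d)$ can be learned with probability $2/3$ from $\mathrm{poly}(d,H,A,1/\varepsilon)$ episodes if and only if $B(d)$ is bounded.*

*Proof.* If $B(d)$ is bounded, apply Theorem 1. Otherwise fix $T$, take $\ell=1$ in Theorem 2, and let $A\to\infty$. The norm stays bounded while $d\to\infty$, so the instances eventually belong to the class. They have $dHA\le A^6$ for large $A$ and require $A^{T-o(1)}$ episodes. Since $T$ is arbitrary, no polynomial suffices. ∎

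If each step may pay a reward in $[0,1]$, dividing rewards by $H$ preserves $B/\Delta$ and replaces $\varepsilon$ by $\varepsilon/H$. Theorem 1 therefore also covers the reward model of Weisz et al. (2022). Their exponential lower bound has no online version with constant gap, constant norm and polynomially many actions.

### 5.2 Two Actions

**Corollary 5.** *With two actions, $\Delta=1/216$, $B\le\sqrt d$ and $H=O(\log^4d)$, finding a $\frac1{10}$-optimal policy with probability $1/2$ requires $d^{\Omega(\log d/\log\log d)}$ episodes.*

*Proof.* Take $A=2$ and $\ell=3T+12+\lceil T\log_2T\rceil$. Then $\log d$ and $\log q$ are both $\Theta(T\log T)$, so $q^T=d^{\Theta(\log d/\log\log d)}$. Other dimensions follow by padding with zeros. ∎

Thus a simulator gives a superpolynomial advantage over online access even with two actions and a constant gap.

### 5.3 The Exponent

The exponent in Theorem 1(a) has the right order for a bound that does not depend on $d$. Consider the standard combination lock: an $A$-ary tree of depth $T$ with one rewarding path and one-hot features. It has $\Delta=1$ and $B=\sqrt T$, and it requires $\Omega(A^T)$ episodes.

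## 6 Conclusion & Future Work

Under linear $Q^*$ and a constant gap, online learning with polynomial dependence on the number of actions is possible exactly when the parameter norm is bounded.

Two finer questions remain. Our lower bound for unbounded norm is quasi-polynomial, and we do not know whether an exponential one holds. Also, with a separate parameter $\theta_h$ for each step, Theorem 1 applies with $B^2=\sum_h\|\theta_h\|^2$. We do not know whether a constant bound on each $\|\theta_h\|$ suffices.

## A Technical Appendices

### A.1 Full Proof of Theorem 1

**Perceptron bound.** Suppose $w_0=0$ and $w_i=w_{i-1}+u_i$ for $i\le j$. Suppose also that $\|u_i\|\le2$, $\langle w_{i-1},u_i\rangle\le0$ and $\langle\theta,u_i\rangle\ge\gamma$, where $\|\theta\|\le B$. Then $\|w_j\|^2\le4j$ and $j\gamma\le\langle\theta,w_j\rangle\le2B\sqrt j$. Hence

$$j\le4B^2/\gamma^2.\tag{3}$$

**Part (a).** Call an update *valid* if $a_h$ is suboptimal and $a$ is optimal at $s_h$. Valid updates meet the conditions above with $\theta=\theta^*$ and $\gamma=\Delta$. So a trial cannot consist of $K+1$ valid updates.

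Suppose $\pi_w$ is not $\varepsilon/2$-optimal. Gaps are at most $1$, so by (1) it takes more than $\varepsilon/2$ suboptimal actions in expectation. Its update is therefore valid with probability at least $p_0=\varepsilon/(2AH)$.

Call an iteration *good* if its update is valid or an $\varepsilon/2$-optimal policy has been recorded by then. Given the past, each iteration is good with probability at least $p_0$. If all $K+1$ are good, the trial has recorded such a policy.

Run $m=\lceil p_0^{-(K+1)}\ln(2/\delta)\rceil$ independent trials. With probability at least $1-\delta/2$, some recorded policy is $\varepsilon/2$-optimal. Evaluate each recorded policy on $\lceil8\varepsilon^{-2}\ln(4m(K+1)/\delta)\rceil$ fresh episodes. By Hoeffding's inequality, all estimates are within $\varepsilon/4$ of the true values with probability at least $1-\delta/2$. The policy with the best estimate is then $\varepsilon$-optimal, and the number of episodes is as claimed.

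**Part (b).** We now make the corrections inside a single episode. Let $Z$ be the set of strings in $\{0,1,\dots,A\}^H$ with at most $K'=\lfloor16B^2/\Delta^2\rfloor$ nonzero entries. Then $|Z|\le(AH+1)^{K'}$.

To *follow* $z\in Z$, start with $w=0$ and let $\hat a=\pi_w(s_h)$ at step $h$. If $z_h=0$, play $\hat a$. Otherwise play $z_h$ and add $\phi(s_h,z_h)-\phi(s_h,\hat a)$ to $w$.

Each $\theta$ with $\|\theta\|\le B$ defines a history-dependent policy $\pi^\theta$ that generates its own string while following it. It sets $z_h=\pi_\theta(s_h)$ if that action scores more than $\Delta/2$ above $\hat a$ under $\theta$, and $z_h=0$ otherwise. By (3), this string always lies in $Z$.

Follow a uniform $z\in Z$ and let $Y$ be the return. Let $E_\theta$ be the event that $\theta$ generates $z$ along the observed trajectory. Summing over $z$ gives

$$\mathbb E\bigl[\,|Z|\,Y\,\mathbf 1_{E_\theta}\bigr]=\sum_{z\in Z}\mathbb E^{\pi^\theta}\bigl[Y\,\mathbf 1\{\text{the generated string is }z\}\bigr]=V^{\pi^\theta}.$$

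Take a $\Delta/8$-net of the ball of radius $B$, of size at most $(24B/\Delta)^d$. By Hoeffding's inequality,

$$O\bigl(|Z|^2\varepsilon^{-2}(d\log(24B/\Delta)+\log(1/\delta))\bigr)$$

episodes estimate $V^{\pi^\theta}$ within $\varepsilon/2$ for all net points, with probability at least $1-\delta$.

For the net point nearest $\theta^*$, every action played has true gap at most $3\Delta/4$, hence gap zero. That policy is optimal, so the policy with the best estimate is $\varepsilon$-optimal. ∎

### A.2 Failure of the Usual Constructions

Suppose a secret of $m$ bits is spelled one bit per step and every wrong bit is suboptimal. The uniform policy then makes $m/2$ mistakes in expectation, so (1) forces $\Delta\le2/m$.

Suppose instead that the value drops to zero at the first wrong bit. The gap is now constant. But the final action values are the indicators of the $2^m$ secrets, which need dimension $2^m$.

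The construction below uses the second scheme within each symbol and hashes between symbols.

### A.3 Construction of the Meta-MDP

**Parameters.** Let $\mathbb F$ be the field with $q$ elements, identified with digit strings $[A]^\ell$ by any bijection. The secret is $\xi\in\mathbb F^T$. Let $p$ be the power of two in $[192T,384T)$, and put

$$R=2^{3T+12},\qquad \eta=T/R,\qquad \kappa=1/(224T).$$

Since $T^2\le4^T$,

$$24/p\le1/(8T),\qquad 12\cdot2^T\eta\le\kappa.\tag{4}$$

Fix an additive subgroup $\Lambda\subseteq\mathbb F$ of size $p$ that contains $1$, and a set $\Gamma\subseteq\mathbb F$ of size $R$. Both exist because $\mathbb F$ has characteristic two and $q\ge R\ge p$.

For an affine function $L(\xi)=\langle x,\xi\rangle+c$, write $[L]=\mathbf 1\{L(\xi)=0\}$. Call $L$ and $x$ *coarse* if $x\in\Lambda^T$. If $L$ is coarse and $\lambda\in\Lambda$, then $L+\lambda(\xi_i-c)$ is coarse.

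Step 3 defines, for each coarse $L$, a position $\mathrm{Gate}(L)$ with function $[L]$ and weight $2$. Step 2 links to these positions. A *zero position* is a childless chance position with function $0$. Unless stated otherwise, $\beta=0$.

**Step 1: Reading a symbol.** Let $f$ take values in $\{0\}\cup[\sigma/108,\sigma]$, and let $x$ be coarse. The tree $\mathrm{Read}(f,x,\sigma)$ has one position for each digit string $u$ of length at most $\ell$. That position has weight $\sigma$ and function

$$f\cdot\mathbf 1\{u\text{ is a prefix of }\langle x,\xi\rangle\}.$$

Its children append one digit. For each secret, at most one child has a nonzero value, and the maximum over the children is the parent's value. So all internal nodes are valid choice positions.

The leaf for $c\in\mathbb F$ has function $f\cdot[\langle x,\xi\rangle-c]$. We specify the children of the leaves each time we use the tree.

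**Step 2: Eliminating a small function.** Let $g:\mathbb F^k\to[-\nu,\nu]$, evaluated at the symbols $\langle x_1,\xi\rangle,\dots,\langle x_k,\xi\rangle$, where each $x_i$ is coarse. We define a chance position $\mathrm{Elim}(g,k,\nu)$ with function $g$ and weight $12\cdot2^k\nu$.

If $k=0$, then $g$ is constant. Take $\mu=g$ and no children.

If $k\ge1$, let $\rho=2^k\nu\ge2\nu$ and write $g=-\rho+(\rho+g)$. Take $\mu=-\rho$. The single child, with coefficient $1$, is the root of $\mathrm{Read}(\rho+g,x_1,11\rho)$. This tree is allowed because $\rho+g\in[\rho/2,3\rho/2]$. The weight needed in (2) is $\rho+11\rho=12\rho$.

At the leaf for $c$, put $N=\langle x_1,\xi\rangle-c$, and let $g_c$ be $g$ with its first argument fixed to $c$. Define

$$U=\rho\,(2[N]-1)+g_c.$$

If $[N]=1$, then $U=\rho+g\ge\rho/2$. Otherwise $U\le-\rho/2$. Thus the leaf function $(\rho+g)[N]$ equals $\max(0,U)$, and $|U|\ge\rho/2>11\rho/108$.

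Make the leaf a choice between a zero position and a chance position with function $U$, both of weight $11\rho$. The latter has $\mu=-\rho$, the child $\mathrm{Gate}(N)$ with coefficient $2\rho$, and the child $\mathrm{Elim}(g_c,k-1,\nu)$ with coefficient $1$. The weight it needs is $\rho+4\rho+6\rho=11\rho$. Also $|U|\le3\rho/2$, which is below that weight.

**Step 3: Lock positions.** A *lock position* is a tuple $(t,b,L_0,L)$ with $0\le t\le T$, $b\in\mathbb F^t$ and $L_0,L$ coarse, such that $L$ vanishes on

$$C=\{\xi: L_0(\xi)=0\text{ and }\xi_i=b_i\text{ for all }i\le t\}.$$

Its fingerprint is

$$\Phi=\frac1R\sum_{r\in\Gamma}\Bigl[L_0+\sum_{i\le t}r^i(\xi_i-b_i)\Bigr].$$

On $C$ we have $\Phi=1$. Off $C$, the bracket contains a nonzero polynomial in $r$ of degree at most $T$, so $\Phi\le\eta$.

The position has function and weight

$$f=[L]\,\frac{1+\Phi}2,\qquad\sigma_t=2-\frac t{4T}.$$

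Set $\mathrm{Gate}(L)=(0,\varnothing,L,L)$. Its function is $[L]$ and its weight is $2$, as promised.

**Step 4: Advancing the lock.** For $t<T$, the lock position is the root of $\mathrm{Read}(f,e_{t+1},\sigma_t)$, where $e_{t+1}$ is a standard basis vector. This is allowed because $f$ takes values in $\{0\}\cup[1/2,1]$.

Consider the leaf for $c$. Put $M=\xi_{t+1}-c$, and let $C'$ and $\Phi'$ belong to the extended prefix $(b,c)$. Then $[M]\Phi=[M]\Phi'$. For $\lambda\in\Lambda$, let

$$\alpha_\lambda=(t+1,(b,c),L_0,L+\lambda M).$$

This is a lock position, since $L$ and $M$ both vanish on $C'$. Define the collision term

$$\zeta=\frac1p\sum_{\lambda\in\Lambda}[L+\lambda M]-[L][M].$$

If $L=M=0$, then $\zeta=0$. For any other pair of values of $L$ and $M$, at most one $\lambda$ solves $L+\lambda M=0$. Hence $0\le\zeta\le1/p$. The leaf function decomposes as

$$f\cdot[M]=\frac1p\sum_{\lambda\in\Lambda}f_{\alpha_\lambda}-\frac\zeta2-\frac{\zeta\Phi'}2.$$

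The term $-\zeta/2$ is a function of two coarse symbols, the linear parts of $L$ and $M$. It is bounded by $1/(2p)$ on all of $\mathbb F^2$.

The term $-\zeta\Phi'/2$ is a function of the $T$ coordinates of $\xi$. It is bounded by $\eta$ everywhere, because $\zeta=0$ on $C'$ and $\Phi'\le\eta$ off $C'$.

Make the leaf a chance position with $\mu=0$ and these children:

- each $\alpha_\lambda$, with coefficient $1/p$;
- $\mathrm{Elim}(-\zeta/2,\,2,\,1/(2p))$, with coefficient $1$;
- $\mathrm{Elim}(-\zeta\Phi'/2,\,T,\,\eta)$, with coefficient $1$.

By (4), the weight needed is $\sigma_{t+1}+24/p+12\cdot2^T\eta\le\sigma_t$.

**Step 5: Finishing the lock.** For $t=T$, write $f=[L]/2+G$ with $G=[L]\Phi/2$. We have $0\le G(b)\le1/2$, and $0\le G(\xi)\le\eta$ for $\xi\ne b$. We remove the spike at $b$ by splitting according to the first coordinate where $\xi$ and $b$ differ.

Put $M_i=\xi_i-b_i$, and for $j\in[T]$ define

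$$D_j=(1-[M_j])\prod_{i<j}[M_i],\qquad v_j=\mathbb E_{\lambda\in\Lambda^{j-1}}\Bigl[\sum_{i<j}\lambda_iM_i\Bigr],$$

$$G_j=(1-[M_j])\;G(b_1,\dots,b_{j-1},\xi_j,\dots,\xi_T),\qquad U_j=\kappa\,(2v_j-2[M_j]-1)+G_j.$$

Here $v_j$ is a uniform average of indicators. It equals $1$ if $M_i=0$ for all $i<j$, and is at most $1/p$ otherwise. Also $0\le G_j\le\eta$ everywhere, and $\eta\le\kappa/24$ by (4). There are three cases.

- If $D_j=1$, then $U_j=\kappa+G\ge\kappa$.
- If $M_j=0$, then $U_j\le-\kappa$.
- If $M_i\neq0$ for some $i<j$, then $U_j\le\kappa(2/p-1)+\eta\le-\kappa/2$.

So $|U_j|\ge\kappa/2$ and $\max(0,U_j)=D_j(\kappa+G)$. Since $\sum_jD_j=1-\mathbf 1\{\xi=b\}$, we obtain

$$f=-\kappa+(\kappa+G(b))\,\mathbf 1\{\xi=b\}+\frac{[L]}2+\sum_{j=1}^T\max(0,U_j).\tag{5}$$

Make $\max(0,U_j)$ a choice between a zero position and a chance position with function $U_j$, all of weight $54\kappa$. The gap condition holds because $\kappa/2=54\kappa/108$. Boundedness holds because $|U_j|\le4\kappa$.

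The position for $U_j$ has $\mu=-\kappa$ and these children:

- the gates averaged in $v_j$, with total coefficient $2\kappa$;
- $\mathrm{Elim}(-2\kappa[M_j],\,1,\,2\kappa)$, with coefficient $1$;
- $\mathrm{Elim}(G_j,\,T,\,\eta)$, with coefficient $1$.

The weight it needs is at most $\kappa+4\kappa+48\kappa+\kappa=54\kappa$.

Finally, make the lock position the chance position given by (5). Its children are $\mathrm{Gate}(L)$, with coefficient $1/2$, and the $T$ choice positions just defined. The weight it needs is at most

$$\kappa+(\kappa+\tfrac12)+1+54\kappa T\le\tfrac32+56\kappa T=\tfrac74=\sigma_T.$$

These *final lock positions* are the only ones with $\beta\ne0$.

There are finitely many lock positions, and each carries a finite tree that ends in lock positions or childless positions. We have therefore built a weighted meta-MDP. Episodes start at $\mathrm{Gate}(0)$, whose function is the constant $1$.

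### A.4 Full Proof of Theorem 2

Theorem 3 gives the gap. We verify realizability, choose the horizon, and bound the learner's success.

**Features.** Consider the vectors $x+(r,r^2,\dots,r^t,0,\dots,0)$ with $x\in\Lambda^T$, $r\in\Gamma$ and $0\le t\le T$. Let $X$ consist of these vectors with any initial segment of coordinates replaced by zeros. Then $X\supseteq\Lambda^T$ and $|X|\le p^TR(T+1)^2$.

A *test* is the indicator that the first $i$ digits of $\langle x,\xi\rangle$ equal a given string, where $x\in X$ and $0\le i\le\ell$. Its *type* is $(x,i)$. There are $J=|X|(\ell+1)$ types, and the constant $1$ is a test.

Consider the four functions on which an elimination starts: $-\zeta/2$, $-\zeta\Phi'/2$, $-2\kappa[M_j]$ and $G_j$. By its defining formula, each is a linear combination of products of at most three tests, with coefficients of total absolute value at most $1$.

The substitutions of Step 2 preserve this form. Fixing initial coordinates of $\xi$ replaces a vector of $X$ by another vector of $X$. Fixing the value of $L$ in $\zeta$ leaves tests of coarse multiples of $\xi_{t+1}$.

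Lock functions have the same form, and reading multiplies by one more test. Every $\rho$ used in Step 2 is at most $1$. It follows that every function in the construction, except the $\max(0,U_j)$, is a combination of products of four tests with total absolute coefficient at most $4$.

The exceptions belong to choice positions whose parents are chance positions, so they never occur as an $f_{\alpha,a}$. Every weight is at least $12\eta\ge12/R$. Hence each action value $\frac12(1+f_{\alpha,a}/\sigma_\alpha)$ is such a combination with total absolute coefficient at most $R$.

Let $\psi(\xi)$ list the products of all ordered quadruples of tests. It has at most $J^4q^4$ coordinates. Exactly one test of each type equals $1$, so $\|\psi(\xi)\|_2=J^2$.

Let $\phi((\alpha,h),a)$ be the coefficient vector of the action value divided by $R$. Let $\phi(\bot,a)=0$ and $\theta^*=R\,\psi(\xi)$. The features do not depend on $\xi$. By Theorem 3, Assumption 1 holds at every state with

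$$B=RJ^2\le\ell^2(2T)^{O(T)}.$$

Pad with zeros so that $d=B^2q^4$.

**Horizon.** Call the $\mathrm{Elim}$ positions and the final lock positions *exits*. An $\mathrm{Elim}$ position stops with probability at least $1/12$. A final lock position stops with probability at least $1-\frac{5/4}{7/4}=\frac27$.

A path without exits has at most $\ell+2$ positions before it enters a lock, and at most $T(\ell+1)$ afterwards. So any $6T\ell$ consecutive positions include an exit. Set

$$H=1+6T\ell\,\lceil12T\ln q\rceil.$$

Under any policy, an episode survives to step $H$ with probability at most $(11/12)^{12T\ln q}\le q^{-T}$.

**A good policy must know $\xi_1$.** The optimal value at the start is $\frac12(1+\frac12)=\frac34$. The first $\ell$ actions spell a symbol $c$. For a fixed policy, the distribution of $c$ does not depend on $\xi$.

If $c\ne\xi_1$, the position reached has $f(\xi)=0$ and optimal value $1/2$. Therefore

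$$V^\pi\le\tfrac12+\tfrac14\,\mathbb P^\pi(c=\xi_1).$$

A $\frac1{10}$-optimal policy has $\mathbb P^\pi(c=\xi_1)\ge3/5$. For any fixed policy, this can hold for at most one value of $\xi_1$.

**The learner does not find $\xi_1$.** Define a reference MDP with the same transitions. In its rewards, replace $\mathbf 1\{\xi=b\}$ by $0$, and replace every payoff at step $H$ by $0$. This MDP does not depend on $\xi$.

Draw $\xi$ uniformly from $\mathbb F^T$. Run the learner for $n$ episodes in $\mathcal M_\xi$ and in the reference MDP, using the same randomness. The two runs coincide unless the reference run survives to step $H$ in some episode, or visits a final lock position with $b=\xi$.

The reference run is independent of $\xi$ and visits at most $nH$ positions. So the runs differ with probability at most $n(H+1)q^{-T}$. Its output is also independent of $\xi$, and is therefore $\frac1{10}$-optimal in $\mathcal M_\xi$ with probability at most $1/q$.

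For $n\le q^T/(8H)$, the learner's success probability, averaged over $\xi$, is thus at most

$$\frac1q+\frac{n(H+1)}{q^T}\le\frac1q+\frac14<\frac12.$$

For some $\xi$, the success probability is at most this average. ∎
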